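# Lyapunov Functions for Fast Convergence from a Random Start: Analytic Gradient Flows and Hebbian Learning in Coloured Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm may converge from almost everywhere and still take exponentially long from a random start. In this paper we develop a Lyapunov method for bounding the time taken. We first prove that an analytic gradient flow stretches an analytic curve to length at most $\exp(Ct^{5/6}\log 2t)$ in time $t$, with $C$ *independent of the dimension*. Persistently unstable trajectories are therefore rare. We then use a Lyapunov function on covectors to certify that every slowly converging trajectory is persistently unstable. We apply the method to Hebbian subspace algorithms that maximize the signal-to-noise ratio of $M$ outputs in coloured noise. Without injected noise or an eigenvalue gap, their differential equation comes within $\varepsilon$ of the optimum in a time logarithmic in the number of inputs. For noise of any fixed condition number, this time is polynomial in $M$ and $1/\varepsilon$.

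**Keywords:** Hebbian algorithms, Lyapunov functions, gradient flows, random initialization, volume growth, trace ratio, generalized eigenproblem.

## 1 Introduction

Consider a linear network $y=Wx$ with $N$ inputs and $M<N$ outputs. Many Hebbian algorithms descended from the Oja (1982) neuron have the ordinary differential equation (o.d.e.)

$$dW/dt=W\Sigma_x-KW, \tag{1}$$

where $\Sigma_x$ is the input covariance and the decay matrix $K$ depends on the algorithm. Plumbley (1995) showed that the row space of $W$ reaches the principal subspace from almost everywhere. His Lyapunov function, the principal subspace information $I'\le0$, has as its time derivative exactly the excess projection error. That error is nonincreasing, so at time $t$ it is at most $-I'(0)/t$. The function $I'$ thus tells us how long learning takes from a random start.

Few nonconvex problems have such a function. Gradient descent avoids strict saddles from almost everywhere (Lee et al., 2016), but may need exponential time to do so (Du et al., 2017). Polynomial bounds have been obtained by injecting noise during the run (Jin et al., 2017), or by exploiting the randomness of a particular model (Chen et al., 2019).

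The difficulty appears in (1) as soon as the input noise is coloured. For one output we then have a generalized eigenproblem, or equivalently a preconditioned one. The classical theory guarantees convergence to the optimum only after the Rayleigh quotient has passed the second eigenvalue (Knyazev & Neymeyr, 2009). Alimisis et al. (2024) give an often weaker condition, on the initial angle. Neither condition need hold for a random start in high dimension.

In this article we replace the explicit function $I'$ by a general argument. We give

- a) a dimension-free bound on the stretching of curves by analytic gradient flows (section 3), which is our main result;
- b) a Lyapunov criterion for fast convergence from a random start (section 4); and
- c) a Lyapunov function meeting this criterion for Hebbian learning in coloured noise, with any number of outputs (section 5).

The closest earlier work to (a) is that of Yomdin (1987). It implies that a smooth gradient flow on a compact manifold stretches curves by $e^{o(t)}$, but gives no rate. Its analytic refinements (Yomdin, 1991; Binyamini & Novikov, 2019) give local growth rates that decay only logarithmically with the scale, with constants depending on the dimension. We use Yomdin's scheme of repeated subdivision, together with a new local estimate for gradient flows. The proofs are collected in the Appendix.

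## 2 The O.D.E. for Coloured Noise

Write $A=\Sigma_x$, and let $B$ be the positive definite noise covariance. After scaling these two matrices we may suppose that

$$I\preceq B\preceq\kappa I,\qquad 0\preceq A\preceq B. \tag{2}$$

Let $P=W^T(WW^T)^{-1}W$, and define the signal-to-noise ratio

$$\theta=\frac{\operatorname{Tr}(PA)}{\operatorname{Tr}(PB)}\in[0,1],$$

with maximum $\theta^*$ over orthogonal projections of rank $M$. Maximizing $\theta$ is the trace ratio problem (Ngo et al., 2012). For $M=1$ it is oriented principal component analysis (Diamantaras & Kung, 1996), and is equivalent to maximizing Gaussian mutual information.

We combine Hebbian learning on the input with unlearning on the noise, in the spirit of Linsker (1992):

$$dW/dt=WH-KW,\qquad H=A-\theta B. \tag{3}$$

We assume that $K$ keeps $W$ finite and of full rank. The term $KW$ does not move the row space, so for every such $K$,

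$$dP/dt=(I-P)HP+PH(I-P). \tag{4}$$

When $B=I$, this is the o.d.e. studied by Plumbley.

We may therefore choose a convenient representative. Let $W$ have orthonormal rows, and put

$$\Theta=WHW^T,\qquad R=WH-\Theta W,\qquad b=\operatorname{Tr}(PB)\in[M,\kappa M].$$

Then $\operatorname{Tr}\Theta=0$ and $RW^T=0$. The o.d.e. $dW/dt=R$ preserves orthonormality and induces (4). Differentiating $\operatorname{Tr}\Theta=0$ gives

$$d\theta/dt=2|R|^2/b. \tag{5}$$

Here and below, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. The letter $C$ denotes an absolute constant, which may change from line to line.

By (5), $\theta$ is an increasing energy function. It does not tell us how long a trajectory can linger near the saddles.

## 3 Energy Functions and Stretching

### 3.1 Regular Flows

Consider an o.d.e. $dz/dt=F(z)$ with flow $\Phi_t$. Let $X\subset\mathbb R^n$ be an open set or a smooth submanifold, with $\Phi_t(X)\subset X$ for all $t\ge0$. We call the flow *regular*, with energy $\Delta\ge1$, if the following conditions hold.

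**F1** $F$ extends holomorphically to $\{z\in\mathbb C^n:\operatorname{dist}(z,X)<2\}$, and $|F|\le1$ there.

**F2** $\|DF(z)-DF(z)^T\|\le|F(z)|$ for $z\in X$.

**F3** $\int_0^\infty|F(z(t))|^2\,dt\le\Delta$ on every trajectory in $X$.

For an analytic field on a compact set, F1 can be arranged by rescaling space and time. If $F=-\nabla f$, then F2 is automatic, and F3 holds whenever $f$ varies by at most $\Delta$ on $X$. Condition F2 also allows a gradient flow run at a variable speed. The stationary points may be arbitrarily numerous and degenerate.

### 3.2 The Stretching Theorem

By F3, a trajectory spends most of its time moving slowly. Its neighbours may still separate from it exponentially fast. Our first lemma says that, among those that stay close, the separation is predicted by a single polynomial, even over a long interval.

For a trajectory $\bar z(t)$ in $X$, a *deviation* is a complex solution of

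$$dy/dt=F(\bar z+y)-F(\bar z).$$

**Lemma 3.1** *There is an absolute constant $c_0\in(0,1/3)$ with the following property. Let $1\le\sigma\le\tau$ be integers, and put $r=c_0/\tau^2$. Suppose that $\bar z$ has path length at most $r$ on $[0,\sigma]$. Then there is a polynomial map $\psi:\mathbb C^n\to\mathbb C^n$, bounded by $2e^\tau r$ on $|y|\le r$, such that*

$$|\psi(y(0))-y(\sigma)|\le\tfrac12|y(\sigma)|+r/1000 \tag{6}$$

*for every deviation satisfying $|y(t)|\le r/2$ on $[0,\sigma]$.*

**Proof** Appendix A.2.

Call a curve $\gamma:[-\frac12,\frac12]\to X$ *admissible* if it extends holomorphically to $|s|<1$, with $|\gamma(s)-\gamma(0)|\le1$ there.

**Theorem 3.2** *For every regular flow, every admissible curve $\gamma$ and every integer $t\ge1$,*

$$\operatorname{length}(\Phi_t\circ\gamma)\le\exp\!\big(C\Delta^{1/6}t^{5/6}\log 2t\big). \tag{7}$$

*The constant $C$ does not depend on $n$.*

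**Proof** Appendix A.3.

### 3.3 Random Starts

The derivative $D\Phi_t$, acting on the tangent space of $X$, can be exponentially large, as it is at a saddle. Theorem 3.2 shows that this is rare. We consider three distributions for $z(0)$, and associate a number $D_0$ with each:

- uniform on a closed cube of side $\varsigma\le1$ in an open set $X$, with $D_0=n/\varsigma$;
- Gaussian with covariance $\varsigma^2I$ on $X=\mathbb R^n$, with $D_0=n(1+1/\varsigma)$;
- uniform on $X=\{\lambda W:WW^T=I_M\}\subset\mathbb R^{M\times N}$, where $\lambda\ge1$, with $D_0=N^2$.

**Corollary 3.3** *For a regular flow and any of these starts, with probability at least $1-p$ we have, for all $t\ge0$,*

$$\log\|D\Phi_t(z(0))\|\le\log(D_0/p)+C\Delta^{1/6}(1+t)^{5/6}\log(2+t). \tag{8}$$

**Proof** Appendix A.4.

## 4 Lyapunov Functions for Instability

To use (8), we must show that slow convergence forces $D\Phi_t$ to be large. Instability at each saddle is not enough, since the direction that expands now may have been contracted earlier. This is the mechanism in the example of Du et al. (2017).

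We exclude it with a Lyapunov function for the linearized flow. The use of quadratic forms for this purpose goes back to Lewowicz (1980), and the use of their normalized quotients to Agmon and Nirenberg (1967).

A *covector* at $z$ is a nonzero tangent vector $v$, regarded as a linear functional. It is transported backwards along a trajectory by $v(u)=(D\Phi_{t-u})^*v(t)$. Thus its inner product with any tangent solution of the linearized o.d.e. is constant.

**Theorem 4.1** *Consider a regular flow with one of the starts of section 3.3. Let $S:X\to[0,1]$ be continuous and nonincreasing along trajectories, and let $0<\mu\le1$ and $q\ge1$. Suppose that a continuous function $a(z,v)$ is defined on a class of covectors closed under backward transport, and satisfies*

**L1** *$d\log|v|/dt\le-a+|F|$ along transported covectors;*

**L2** *$a+(q-1)\mu S$ is nonincreasing along transported covectors; and*

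**L3** *wherever $\mu S(z)>|F(z)|$, some covector in the class has $a(z,v)\ge\mu S(z)-|F(z)|$.*

*Then for $\varepsilon,p\in(0,1)$, with probability at least $1-p$, for all $t>0$,*

$$S(z(t))\le\varepsilon+\Big(\frac{L}{\mu t}\Big)^{1/q},\qquad L=\log\frac{D_0}{p}+\frac{C\Delta^2}{(\mu\varepsilon)^6}. \tag{9}$$

**Proof** Appendix A.5.

Here $S$ is the excess energy and $a$ is a rate of expansion. Condition L3 is a strict saddle condition. Condition L2 says that a direction can become more unstable only in proportion to the energy released.

These conditions can be checked pointwise. For $F=-\nabla f$ on an open set, take $S=f-\inf f$ and $a=-v^T\nabla^2f\,v/|v|^2$. Then L1 holds, and differentiation shows that L2 is the inequality

$$\nabla^3f[\nabla f,v,v]\le2|\nabla^2f\,v+av|^2+(q-1)\mu|\nabla f|^2\qquad(|v|=1).$$

## 5 Signal-to-Noise Ratio

We return to $dW/dt=R$, with $S=\theta^*-\theta$. We use the covectors $V\in\mathbb R^{M\times N}$ satisfying $VW^T=0$, and define

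$$a(W,V)=\frac{\operatorname{Tr}(VHV^T)-\operatorname{Tr}(V^T\Theta V)}{|V|^2}. \tag{10}$$

This measures the gain from exchanging directions inside the current subspace for directions outside it.

**Lemma 5.1** *This class of covectors is closed under transport, and*

$$d\log|V|/dt\le-a+2\kappa|R|.$$

*The function $a+(\kappa-1)S$ is nonincreasing. If $M=1$, then $a$ itself is nonincreasing.*

**Proof** Appendix A.6.

**Lemma 5.2** *If $S>2|R|$, then some covector in this class has $a\ge S-2|R|$.*

**Proof** Appendix A.7.

We can now bound the learning time for the whole class (3).

**Theorem 5.3** *Assume (2), and let $W(0)$ have independent standard Gaussian entries. For $\varepsilon,p\in(0,1)$, with probability at least $1-p$, the solution of (3) satisfies*

$$\theta^*-\theta(t)\le\varepsilon+\left(\frac{\log(N^2/p)+C\kappa^{14}M^4\varepsilon^{-6}}{t}\right)^{1/q} \tag{11}$$

*for all $t>0$. Here $q=\kappa$ in general, and $q=1$ when $M=1$.*

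**Proof** Appendix A.8.

The error is therefore at most $2\varepsilon$ by time

$$\varepsilon^{-q}\big(\log(N^2/p)+C\kappa^{14}M^4\varepsilon^{-6}\big).$$

The matrices $A$ and $B$ need not commute, and the optimum need not be unique. In particular, $\theta(t)\to\theta^*$ almost surely.

For one output, the theorem also covers any positive definite preconditioner $T$. The substitution $w=T^{1/2}u$ turns $dw/dt=T(A-\theta B)w$ into (3), with $\kappa$ the condition number of $T^{1/2}BT^{1/2}$. Up to a change of speed, this is the continuous-time form of preconditioned inverse iteration.

## 6 Two Illustrative Examples

We first show why $I'$ cannot be used. Let $M=1$, and let $u$ be the optimal unit vector. For a unit weight vector $w$ we have $I'=\log|u^Tw|$, and $Au=\theta^*Bu$ gives

$$dI'/dt=(\theta^*-\theta)\,\frac{u^TBw}{u^Tw}.$$

For $B=I$ this is Plumbley's identity. Now take

$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A=\begin{pmatrix}2&1\\1&1/2\end{pmatrix},\qquad w(0)=\frac{(1,-3)^T}{\sqrt{10}}.$$

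Then $u=(1,0)^T$ and $\theta=(2w_1+w_2)^2/(2w^TBw)$. Since $\theta$ increases, $2w_1+w_2$ stays negative, and $w$ converges to $-u$. Hence $w_1$ crosses zero, and $I'$ falls to $-\infty$ on the way to the optimum.

Our second example shows that the logarithm in (11) is needed. Take $M=1$, $B=I$ and $A=\operatorname{diag}(1,1-2\varepsilon,\dots,1-2\varepsilon)$, with $\varepsilon\le\frac12$ and $N>4$. The ratio $w_1^2/(1-w_1^2)$ grows as $e^{4\varepsilon t}$, and $S\le\varepsilon$ requires it to reach 1. With probability at least $\frac12$ we have $w_1(0)^2\le2/N$, and the time needed is then at least $\log(N/2-1)/(4\varepsilon)$.

## 7 Conclusions

We have shown that analytic gradient flows stretch curves subexponentially, at an explicit rate independent of the dimension. Together with a Lyapunov function for the linearized flow, this turns convergence from almost everywhere into a bound on the time taken from a random start. It applies to Hebbian learning in coloured noise, where the principal subspace information is no longer monotonic.

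Our results concern the o.d.e., and we have not treated the discrete stochastic algorithms. We do not know whether the exponent $5/6$ is optimal, or whether $q$ must grow with $\kappa$ when $M>1$. For $M>1$, the trace ratio also differs from the mutual information, which is the logarithm of a ratio of determinants. We have not found a function satisfying L2 for that objective.

## A Appendix: Proofs of Theorems

### A.1 Preliminaries

The following one-variable estimates apply to vector-valued maps, with the same constants, by restricting to lines and taking inner products with unit vectors.

By F1 and Cauchy's estimate, $\|DF\|\le1$ within distance 1 of $X$. Hence a deviation satisfies $|dy/dt|\le|y|$ while $|y|<1$. The Taylor term of degree $m$ of $F(z+y)$, for $z\in X$, has norm at most $|y|^m$. The Schwarz lemma gives

$$\|DF(z+y)-DF(z)\|\le2|y|\qquad(|y|<1). \tag{12}$$

Suppose that a polynomial of degree at most $d$ is bounded by $h$ on a real interval $J$. By Markov's polynomial inequality, its $i$th derivative is bounded there by $(2d^2/|J|)^ih$. Summing the Taylor series shows that

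$$\text{it is bounded by }e^{1/2}h\text{ at complex points within }|J|/(4d^2)\text{ of }J. \tag{13}$$

Finally, put $m_\xi(w)=e^{\xi w}/(1+e^{\sigma w})$, for $0<\xi<\sigma$ and real $w$. The beta integral and Fourier inversion give

$$m_\xi(w)=\frac1{2\sigma}\int_{-\infty}^{\infty}\frac{e^{-i\omega w}}{\sin(\pi(\xi+i\omega)/\sigma)}\,d\omega.$$

Let $\mathcal D$ be a diagonalizable operator with real spectrum on a finite-dimensional normed space, such that every $e^{i\omega\mathcal D}$ is an isometry. Then

$$\int_0^\sigma\|m_\xi(\mathcal D)\|\,d\xi\le\frac{\sigma}{2\pi^2}\int_0^\pi\!\!\int_{-\infty}^\infty\frac{dv\,du}{(\sin^2u+\sinh^2v)^{1/2}}\le C_1\sigma, \tag{14}$$

for an absolute constant $C_1\ge1$. The double integral is finite because its two singularities are of inverse-distance type.

### A.2 Proof of Lemma 3.1

We let the flow act linearly on polynomials (Carleman, 1932), and truncate at a degree that makes the remainder exponentially small, as in Nekhoroshev (1977).

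At some time in $[0,1]$ we have $|F(\bar z)|\le r$. Let $\Lambda$ be the symmetric part of $DF(\bar z)$ at that time. Then $\|\Lambda\|\le1$. By F2 and (12), $\|DF(\bar z(t))-\Lambda\|\le5r/2$ on $[0,\sigma]$. Write the equation for deviations as

$$dy/dt=\Lambda y+Q_t(y).$$

For a vector power series $u=\sum_{j\ge1}u_j$, with $u_j$ homogeneous of degree $j$, define

$$\|u\|_r=\sum_j\sup_{|y|\le r}|u_j(y)|,$$

where $y$ is complex. Thus $\|Q_t\|_r\le\frac52r^2+r^2/(1-r)\le4r^2$.

Put $k=12\tau$, and let $\mathcal P$ be the space of such series of degree at most $k$. Cauchy's estimate on the ball of radius $r(1+1/j)$ gives $\|Du_j(y)\|\le ej\|u_j\|_r/r$ for $|y|\le r$. Consequently, for $u\in\mathcal P$,

$$\|Du\cdot Q_t\|_r\le4ekr\|u\|_r\le\frac{\|u\|_r}{3C_1\sigma}, \tag{15}$$

provided that $c_0$ is a sufficiently small absolute constant. Let $\mathcal E_tu$ be the part of $Du\cdot Q_t$ of degree at most $k$.

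Define $\mathcal Du=Du\cdot\Lambda y-u$ on $\mathcal P$. Monomials in the eigencoordinates of $\Lambda$ diagonalize $\mathcal D$, with real eigenvalues. Moreover,

$$(e^{i\omega\mathcal D}u)(y)=e^{-i\omega}u(e^{i\omega\Lambda}y).$$

This is an isometry, because $\Lambda$ is symmetric. For a continuous function $g:[0,\sigma]\to\mathcal P$, put

$$(\mathcal Gg)_t=\int_0^t m_{\sigma-t+s}(\mathcal D)g_s\,ds-\int_t^\sigma m_{s-t}(\mathcal D)g_s\,ds.$$

Differentiation gives $(d/dt+\mathcal D)\mathcal Gg=g$. By (14), $\mathcal G$ has norm at most $C_1\sigma$ for the supremum norm in $t$.

The linear maps $u^0_t(y)=e^{(\sigma-t)(\Lambda-I)}y$ satisfy $(d/dt+\mathcal D)u^0=0$ and $\|u^0_t\|_r\le r$. By (15), $\|\mathcal G\mathcal E\|\le\frac13$. The equation $u=u^0-\mathcal G\mathcal Eu$ therefore has a solution, with

$$\|u_t\|_r\le3r/2,\qquad\|u_t-u^0_t\|_r\le r/2.$$

Set $\psi_t=e^{\sigma-t}u_t$. Then $\partial_t\psi_t+D\psi_t\cdot\Lambda y+\mathcal E_t\psi_t=0$. Along a deviation, the derivative of $\psi_t(y(t))$ thus consists only of the terms of $D\psi_t\cdot Q_t$ of degree greater than $k$. If $|y(t)|\le r/2$ on $[0,\sigma]$, then (15) gives

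$$|\psi_\sigma(y(\sigma))-\psi_0(y(0))|\le e^\tau r\,2^{-12\tau}\le r/1000.$$

The map $\psi_\sigma(y)-y$ has no constant term and has norm at most $r/2$. Hence $|\psi_\sigma(y)-y|\le|y|/2$ for $|y|\le r$. We take $\psi=\psi_0$. **QED.**

### A.3 Proof of Theorem 3.2

Fix an integer $\tau\ge1$. Put $r=c_0/\tau^2$, $\delta=r/1000$ and $\gamma_m=\Phi_m\circ\gamma$. For a closed interval $J\subset[-\frac12,\frac12]$, let $J^*$ be the open disc with the same centre and radius $|J|$. Call $(m,J)$ *tame* if $\gamma_m|_J$ extends holomorphically to $J^*$, with image of diameter at most $\delta$.

Cauchy's estimate has two consequences. A tame pair contributes length at most $2\delta$. Also, if the extension has diameter at most $h\delta$, where $h\ge1$, then cutting $J$ into $\lceil8h\rceil$ equal parts gives tame pairs. In particular, $C\tau^2$ tame intervals cover $[-\frac12,\frac12]$ at time 0.

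*One step.* Let $(m,J)$ be tame, and let $\sigma\in\{0,\dots,\tau\}$. Let $E$ be the set of $s\in J$ whose trajectory has path length at most $\delta$ during $[m,m+\sigma]$. We claim that, apart from finitely many points, $E$ is covered by at most $C\tau^4$ intervals that are tame at time $m+\sigma+1$.

We may suppose that $E$ contains a point $s_0$. Put $\bar z(t)=\Phi_t(\gamma_m(s_0))$, and let $y_s$ be the deviation with $y_s(0)=\gamma_m(s)-\bar z(0)$. Then $|y_s(0)|\le\delta$ on $J^*$. If $\sigma=0$, then $|y_s(1)|\le e\delta$ on $J^*$, and cutting proves the claim.

If $\sigma\ge1$, apply Lemma 3.1 on each interval $[0,j]$, for $1\le j\le\sigma$, to obtain maps $\psi^{(j)}$. The functions $h_j(s)=\psi^{(j)}(y_s(0))$ are holomorphic on $J^*$ and bounded by $2000e^\tau\delta$. They have Taylor polynomials $g_j$, of degree at most some $d$ with $1\le d\le C\tau$, such that $|h_j-g_j|\le\delta$ on the concentric disc of radius $3|J|/4$.

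For $s\in E$ we have $|y_s(t)|\le3\delta$ on $[0,\sigma]$. By (6), $E$ is therefore contained in

$$\{s\in J:\ |g_j(s)|^2\le49\delta^2\ \text{for }j=1,\dots,\sigma\}.$$

This set is defined by $\sigma$ real polynomials of degree at most $2d$, so it has at most $2d\sigma+1$ components. Discard those that are single points, and cut each of the others into $4d^2$ equal intervals $J'$. Each disc $J'^*$ lies in the disc of radius $3|J|/4$. By (13), $|h_j|\le7e^{1/2}\delta+\delta\le13\delta$ on it.

We show by induction that $|y_s(j)|\le28\delta$ for $s\in J'^*$ and $0\le j\le\sigma$. If this holds up to $j-1$, then $y_s$ exists on $[0,j]$ and is bounded there by $28e\delta<r/2$. We may apply (6), obtaining $\frac12|y_s(j)|\le13\delta+\delta$, as required.

It follows that $y_s(\sigma+1)$ is holomorphic on $J'^*$ and bounded by $28e\delta$. Cutting each $J'$ into an absolute number of parts proves the claim.

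*Counting.* Taking all values of $\sigma$ gives each tame pair at most $C\tau^5$ successors. By F1 and F3, every trajectory has path length at most $\ell=\min(t,\sqrt{\Delta t})$ on $[0,t]$.

Follow a parameter $s$ through these pairs. At time $m<t$, choose the largest integer $\sigma\le\min(\tau,t-m-1)$ for which its path length on $[m,m+\sigma]$ is at most $\delta$. Pass to a corresponding successor containing $s$. Each such move either takes time $\tau+1$, uses path length greater than $\delta$, or ends at time $t$. There are therefore at most $t/\tau+\ell/\delta+1$ moves.

Apart from finitely many points, $[-\frac12,\frac12]$ is thus covered at time $t$ by at most

$$(C\tau^5)^{\,t/\tau+C\ell\tau^2+3}$$

tame intervals. Taking $\tau=\lceil(t/\ell)^{1/3}\rceil$ bounds the length by $\exp(C\ell^{1/3}t^{2/3}\log2t)$, which gives (7). **QED.**

### A.4 Proof of Corollary 3.3

Let $\Gamma_t$ be the right side of (7). We first show that $\mathbb E\|D\Phi_t\|\le D_0\Gamma_t$ for integers $t\ge1$.

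For the cube, each segment parallel to an edge is an admissible curve. Integrating over these segments gives $\mathbb E|\partial_i\Phi_t|\le\Gamma_t/\varsigma$, and we sum over $i$.

For the Gaussian, cut each coordinate line into unit intervals, starting at the mean. The suprema of the one-dimensional density on these intervals sum to at most $1+1/\varsigma$. The same argument then applies.

For $z=\lambda W$, put $\Omega_{ij}=e_ie_j^T-e_je_i^T$. The curve $\gamma(s)=z\exp(s\Omega_{ij}/2\lambda)$ is admissible, and each of its real points is uniformly distributed. Its tangent is $\gamma(s)\Omega_{ij}/2\lambda$, so $\mathbb E|D\Phi_t(z)[W\Omega_{ij}]|\le2\Gamma_t$.

Any tangent vector has the form $U+ZW$, with $UW^T=0$ and $Z$ antisymmetric. It equals $W\Omega$, where $\Omega=W^TU-U^TW+W^TZW$. For a unit tangent vector, the squares of the entries of $\Omega$ above the diagonal sum to at most 1. Summing over $i<j$ gives $\mathbb E\|D\Phi_t\|\le N^2\Gamma_t$.

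Now apply Markov's probability inequality at each integer $t\ge1$, with failure probability $p/(2t^2)$. Between consecutive integers, $\|D\Phi_t\|$ grows by at most a factor $e$. **QED.**

### A.5 Proof of Theorem 4.1

Put $\eta=\mu\varepsilon/3$, and work on the event (8). We use $(1+t)^{5/6}\log(2+t)\le C(1+t)^{6/7}$, together with $hs^{6/7}\le\eta s+h^7\eta^{-6}$. These bounds and F3 give, for all $t$,

$$\log\|D\Phi_t\|+\int_0^t|F|\,du\le\log(D_0/p)+2\eta t+C\Delta^2\eta^{-6}. \tag{16}$$

Write $S(t)=S(z(t))$, and define

$$G(t)=qtS(t)-(q-1)\int_0^tS(u)\,du.$$

Since $S$ is nonincreasing and at most 1, we have $G(t)\le tS(t)$, and $G(t)\le G(t')+t-t'$ for $t'\le t$. We claim that

$$G(t)\le L/\mu+\varepsilon t. \tag{17}$$

This is immediate if $S(t)\le\varepsilon/3$ or $t\le\Delta/\eta^2$. Otherwise, F3 provides $t'\in[t-\Delta/\eta^2,t]$ with $|F(z(t'))|\le\eta<\mu S(t')$. By L3, there is a covector at time $t'$ with $a\ge\mu S(t')-\eta$. Transport it backwards. By L2,

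$$a(u)\ge q\mu S(t')-(q-1)\mu S(u)-\eta\qquad(0\le u\le t').$$

Integrating and using L1, we find

$$\log\|D\Phi_{t'}\|\ge\log\frac{|v(0)|}{|v(t')|}\ge\mu G(t')-\eta t'-\int_0^{t'}|F|\,du.$$

Together with (16) and $G(t)\le G(t')+\Delta/\eta^2$, this proves (17).

Put $t_0=L/\mu$ and $Z(t)=t_0+(q-1)\int_0^t(S-\varepsilon)\,du$. Then (17) reads $qt(S-\varepsilon)\le Z$. Hence $dZ/dt\le(1-1/q)Z/t$. Since $Z(t_0)\le qt_0$, we obtain, for $t\ge t_0$,

$$S(t)-\varepsilon\le\frac{Z(t)}{qt}\le(t_0/t)^{1/q}.$$

For $t<t_0$, (9) follows from $S\le1$. **QED.**

### A.6 Proof of Lemma 5.1

For $VW^T=0$, put

$$Y=VH(I-P)-\Theta V,\qquad\alpha=\langle V,WB\rangle/b.$$

Then $YW^T=0$, $VH-\Theta V=Y+VR^TW$ and $a=\langle V,Y\rangle/|V|^2$.

For a tangent variation $\delta W$, the matrix $\delta W\,W^T$ is antisymmetric. Varying $\operatorname{Tr}\Theta=0$ therefore gives $\delta\theta=2\langle R,\delta W\rangle/b$. Varying $R=WH-\Theta W$ then gives

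$$\langle V,\delta R\rangle=\langle VH-\Theta V-2\alpha R,\ \delta W\rangle.$$

Consider the linear equation

$$dV/dt=-Y-VR^TW+2\alpha R. \tag{18}$$

It preserves $VW^T=0$ and keeps $\langle V,\delta W\rangle$ constant. It is therefore the transport equation, and the class is closed under transport. From (18),

$$d\log|V|/dt=-a+2\alpha\langle R,V\rangle/|V|^2.$$

Since $|\alpha|\le\kappa|V|$, the first inequality follows.

Write $\dot\theta=d\theta/dt\ge0$. We have $dH/dt=-\dot\theta B$ and $d\Theta/dt=2RR^T-\dot\theta WBW^T$. The numerator of (10) thus has derivative

$$-2|Y|^2+4\alpha\langle R,Y\rangle-2|VR^T|^2-2|R^TV|^2-\dot\theta\operatorname{Tr}(VBV^T)+\dot\theta\,\nu,$$

where $\nu=\operatorname{Tr}(V^TWBW^TV)$. By homogeneity, we may take $|V|=1$ at the instant considered. Including the derivative of the denominator, completing a square, and using (5), we get

$$\frac{da}{dt}=-2|Y-aV-\alpha R|^2-2|VR^T|^2-2|R^TV|^2+\dot\theta\big(\nu+\alpha^2b-\operatorname{Tr}(VBV^T)\big).$$

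Now

$$\operatorname{Tr}(VBV^T)-\alpha^2b=\operatorname{Tr}\big((V-\alpha W)B(V-\alpha W)^T\big)\ge|V-\alpha W|^2\ge1.$$

Hence

$$da/dt\le(\nu-1)\dot\theta-2|R^TV|^2.$$

Since $\nu\le\kappa$ and $dS/dt=-\dot\theta$, the function $a+(\kappa-1)S$ is nonincreasing. If $M=1$, then $\nu=b$ and $2|R^TV|^2=2|R|^2=b\dot\theta$, so $da/dt\le0$. **QED.**

### A.7 Proof of Lemma 5.2

Let $a_0$ be the largest eigenvalue of the compression of $H$ to the range of $I-P$, minus the smallest eigenvalue of $\Theta$. The outer product of the corresponding eigenvectors is a covector with $a=a_0$.

Let $P^*$ maximize $\theta$. Then $\operatorname{Tr}(P^*H)=S\operatorname{Tr}(P^*B)\ge MS$. Write

$$H=H_0+W^TR+R^TW,\qquad H_0=PHP+(I-P)H(I-P).$$

The $M$ largest eigenvalues of $H_0$ are obtained from those of $\Theta$ by at most $M$ exchanges, each gaining at most $a_0$. Since $\operatorname{Tr}\Theta=0$,

$$MS\le\operatorname{Tr}(P^*H)\le M\max(a_0,0)+2\sqrt M\,|R|.$$

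If $S>2|R|$, this forces $a_0\ge S-2|R|$. **QED.**

### A.8 Proof of Theorem 5.3

The initial projection $P(0)$ is uniformly distributed. By (4), it suffices to consider $dW/dt=R$ with $W(0)$ uniform among matrices with orthonormal rows. Extend this field to all full-rank $W$ by

$$F_0(W)=(WW^T)^{-1}WH(I-P)=\tfrac12b\,\nabla\theta.$$

Perturb an orthonormal $W$ by a complex matrix of norm at most $\rho=1/(100\kappa)$, keeping ordinary transposes in all formulas. Then $WW^T$ changes by at most $3\rho$, and $P$ by at most $7\rho$, in Frobenius norm. The change in $P$ has rank at most $2M$. Thus $\operatorname{Tr}(PA)$ and $\operatorname{Tr}(PB)$ each change by at most $10\kappa\rho\sqrt M\le M/10$.

It follows that $F_0$ is holomorphic on this neighbourhood, with

$$|\theta|\le2,\qquad\|H\|\le3\kappa,\qquad|F_0|\le4\kappa\sqrt M.$$

At a real orthonormal $W$ we have $|\nabla b|\le2\kappa\sqrt M$. Since the Hessian of $\theta$ is symmetric,

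$$\|DF_0-DF_0^T\|\le|F_0|\,|\nabla b|/b\le2\kappa|R|.$$

Also, (5) gives $\int_0^\infty|R|^2dt\le\kappa M/2$.

Now rescale by $z=200\kappa W$, and use the time variable $t/\mu$, where $\mu^{-1}=800\kappa^2\sqrt M$. The new field is $F=200\kappa\mu F_0$, and $DF=\mu DF_0$. By the estimates above, it is regular with $\Delta=25\kappa\sqrt M$.

Lemmas 5.1 and 5.2 show that $\mu a$ satisfies L1–L3, with $q=\kappa$, or with $q=1$ when $M=1$. Apply Theorem 4.1 at the rescaled time $t/\mu$, with $D_0=N^2$. Since $\Delta^2\mu^{-6}\le C\kappa^{14}M^4$, we obtain (11). **QED.**
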